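\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ph}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\conv}{\mathrm{Conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Traffic Signal Control for Maximum Throughput\\
in Networks with Shared Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study signalized networks in which every link is one unbounded
first-in-first-out queue, so that a vehicle waiting for its turn signal blocks
all those behind it. Routes are fixed, and each route has its own queue at its
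origin. We prove that this blocking costs no capacity, on any topology,
provided that a phase serves at most one movement out of and one movement into
each link. For every $\epsilon>0$, a distributed controller that does not know
the arrival rates supports a fraction $1-\epsilon$ of what separate turn lanes
would support. When all saturation flows are one vehicle per slot, a
centralized controller keeps the mean backlog at load $1-\epsilon$ below
$\exp(O(\log^2(1/\epsilon)))$. This order is optimal in the worst case: on a
family of two-junction networks, polynomial backlog is possible if an
associated permutation group is solvable, and
$\exp(\Omega(\log^2(1/\epsilon)))$ is unavoidable if it is not. If a phase may
serve two movements out of and into a link, then it is undecidable whether the
maximum throughput equals a given number.
\end{abstract}

\section{Introduction}
Traffic signals give the right of way to movements, but vehicles wait in lanes.
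When several movements share a lane, a green signal is useless unless the first
vehicle wants that movement. What a junction can deliver then depends on the
order of the vehicles, and that order is produced by the signals upstream.

The theory of maximum-throughput signal control largely leaves this effect out.
Backpressure routing \cite{TE92} was adapted to traffic signals by Wongpiromsarn
et al.\ \cite{W12} and by Varaiya \cite{V13}. The model in \cite{W12} has one
queue per link, but its analysis assumes that every green movement always finds
vehicles to serve. The model in \cite{V13} has one queue per movement. The
controller in \cite{G14} works with aggregate link counts, but it still relies
on dedicated lanes at the stop line. A recent review \cite{A26} lists separate
movement queues among the basic assumptions of the theory and notes that many
real approaches do not have them.

In packet switching, the same effect is called head-of-line blocking. It limits
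a large switch with randomly ordered inputs to a throughput of $2-\sqrt2$
\cite{K87}. The usual remedy, for one switch \cite{M99} or a network
\cite{AZ03}, is again to separate the queues. Maximum stability has been proved
for first-in-first-out (FIFO) networks with fixed routes in \cite{BDW17}, but
there a schedule serves a queue wherever its first job is going. In traffic
engineering, a pre-signal has been proposed to sort the vehicles approaching
one junction \cite{X11}. Sorting is harder in a network. A heavily loaded
junction fills several lanes at once, and the order in which it does so must
suit all of its upstream and downstream neighbors.

The objective of this paper is to find what the capacity and optimality results
of \cite{W12} become when each link really is a single FIFO queue. Drivers'
routes are fixed. We assume throughout that vehicles on different routes can be
held separately at their origins; after that, no vehicle overtakes another. We
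call a network \emph{simple} if each phase serves at most one movement out of
each link and at most one movement into each link. We prove the following.
\begin{enumerate}
\item Every simple network has the same capacity region $\Lambda^*$ as it would
have with a separate lane for each movement. For each $\epsilon>0$, a controller
that uses only messages between adjacent junctions stabilizes all demands in
$(1-\epsilon)\Lambda^*$ (Theorem~\ref{thm:dist} and Corollary~\ref{cor:cap}).
\item On a simple network, one centralized controller does this for all
$\epsilon$ at once. With unit saturation flows, its mean backlog is
$\exp(O(\log^2(1/\epsilon)))$ (Theorem~\ref{thm:batch}). Neither controller
knows the arrival rates.
\item There is a simple network with unit saturation flows, two junctions and
three links between them on which every controller, even one that knows the
future, has mean backlog $\exp(\Omega(\log^2(1/\epsilon)))$. The obstruction is
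a nonsolvable group (Theorem~\ref{thm:lower}). Hence no version of backpressure
can retain the usual $O(1/\epsilon)$ backlog bound on shared lanes.
\item For networks that are not simple, it is undecidable whether the maximum
throughput equals a given number (Theorem~\ref{thm:undec}).
\end{enumerate}
A crossbar switch is a simple junction. The first result therefore also gives
full throughput in any network of input-queued switches with one FIFO buffer per
input, when the sources keep one queue per route. To our knowledge, these four
results are new. Earlier undecidability results for queueing networks, such as
\cite{GK09}, concern the stability of a prescribed policy.

The main idea is to run the phases of a junction in the order given by a long
word that remains close to itself, in edit distance, under every renaming of its
letters. A lane filled in this order can be emptied in nearly the same order,
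whatever phases the next junction uses for its vehicles. Such words come from
the theory of loosely Bernoulli systems \cite{F76,ORW82}, and our construction
uses the multiscale matching argument of that theory. Related quantitative
bounds for substitution words appear in \cite{B20,BP24}. We also borrow rounds
from stop-and-go queueing \cite{Go90} and network synchronizers \cite{Aw85}, and
backlog-dependent batches from variable-frame max-weight scheduling \cite{C16}.
The lower bound adapts the classical principle that commutators of maps near the
identity are much nearer to it; see, e.g., \cite{Gh93}.

Section~\ref{sec:prelim} defines stability and constructs the words.
Section~\ref{sec:prob} gives the model, and Section~\ref{sec:contr} the
controller. Section~\ref{sec:eval} proves the first two results and
Section~\ref{sec:limits} the last two. Section~\ref{sec:concl} discusses what
remains open.

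\section{Preliminaries}
\label{sec:prelim}
Consider an initially empty network in slotted time, with $R$ types of vehicles.
The vectors of arrivals in different slots are i.i.d.\ with mean
$\lambda=[\lambda_r]$, and at most $A$ vehicles of each type arrive in a slot.
Let $Q(t)$ be the number of vehicles present at the start of slot $t$, including
those still at their origins.

\begin{definition}
The \emph{mean backlog} is
\[
\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Q(t).
\]
The network is \emph{stable} if $\bar Q<\infty$. The \emph{capacity region}
$\Lambda$ is the closure of the set of $\lambda$ for which some controller,
possibly one that knows future arrivals, makes the network stable.
\end{definition}

Our results hold for every arrival law with the given mean and bound.

\begin{proposition}
\label{prop:rate}
In a stable network, the number of type-$r$ vehicles that leave before slot $T$,
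divided by $T$, converges in mean to $\lambda_r$.
\end{proposition}
\begin{proof}
Since $\E Q(t)$ grows by at most $RA$ per slot, we have
$\sum_{t\le T}\E Q(t)\ge(\E Q(T))^2/(2RA)$. Thus $\E Q(T)=O(\sqrt T)$, and the
law of large numbers for the arrivals gives the claim.
\end{proof}

We now turn to words over $\{1,\dots,m\}$, whose letters we call \emph{colors}.
Subsequences need not be contiguous. For words $u,v$ of equal length, let
$d(u,v)$ be the smallest fraction of the letters of $u$ that must be deleted to
leave a subsequence of $v$. Then $d(u,v)=d(v,u)$. A permutation $\sigma$ of the
colors acts on words letter by letter and preserves $d$.

\begin{definition}
Let $G$ be a group of permutations of the colors. A nonempty word $w$ is
\emph{$(G,\delta)$-symmetric} if all colors occur equally often in $w$ and
$d(w,\sigma w)\le\delta$ for all $\sigma\in G$. It is \emph{$\delta$-symmetric}
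if this holds for the group of all permutations.
\end{definition}

Repeating a word preserves these properties.

\begin{lemma}
\label{lem:word}
For each $m$ and $G$ there is a constant $C$ such that, for all $0<\delta\le1$,
some $(G,\delta)$-symmetric word has length at most $\exp(C\log^2(2/\delta))$.
If $G$ is solvable, length at most $(2/\delta)^C$ suffices.
\end{lemma}
\begin{proof}
List $G$ as $\sigma_1,\dots,\sigma_g$. Let $w_0=12\cdots m$ and
\[
w_{k+1}=\big((\sigma_1w_k)(\sigma_2w_k)\cdots(\sigma_gw_k)\big)^M,
\]
where the exponent denotes repetition. This word has $gM$ blocks, and all colors
occur equally often in it. Put
$\delta_k=\max_{\sigma\in G}d(w_k,\sigma w_k)$.

Given $\sigma\in G$, choose $0\le e<g$ with $\sigma\sigma_1=\sigma_{1+e}$. Pair
block $j$ of $\sigma w_{k+1}$ with block $j+e$ of $w_{k+1}$. Fewer than $g$
blocks of each word are unpaired. The $M$ pairs with $j\equiv1\pmod g$ consist
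of identical blocks, and every other pair is at distance at most $\delta_k$.
Hence
\[
\delta_{k+1}\le 1/M+(1-1/g)\delta_k,
\]
so $\delta_k\le g/M+\exp(-k/g)$. Take $M=\lceil2g/\delta\rceil$ and
$k=\lceil g\log(2/\delta)\rceil$. The length is $m(gM)^k$.

If $G$ is solvable, take a series
$\{1\}=G_0\lhd G_1\lhd\dots\lhd G_b=G$ with cyclic quotients. Let
$\rho\in G_{k+1}$ generate $G_{k+1}/G_k$, and let $q$ be its order in $G$. This
time define
\[
w_{k+1}=\big(w_k(\rho w_k)\cdots(\rho^{q-1}w_k)\big)^M
\]
and $\delta_k=\max_{\sigma\in G_k}d(w_k,\sigma w_k)$. Write $\sigma\in G_{k+1}$
as $\rho^eh$ with $0\le e<q$ and $h\in G_k$. Since $\rho^{-j}h\rho^j\in G_k$, the
blocks $\sigma\rho^jw_k$ and $\rho^{e+j}w_k$ are at distance at most $\delta_k$.
A shift by $e$ blocks gives $\delta_{k+1}\le\delta_k+1/M$. Take
$M=\lceil b/\delta\rceil$ and use $w_b$.
\end{proof}

\section{The Shared-Lane Signal Control Problem}
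\label{sec:prob}
A road network has $N$ links and finitely many junctions. Each link starts at no
more than one junction and ends at no more than one junction. Junction
$\J_i=(\M_i,\Ph_i)$ has a set $\M_i$ of \emph{movements} $(a,b)$, where link $a$
ends and link $b$ starts at $\J_i$, and a finite set $\Ph_i$ of \emph{phases}.
A phase is a vector $p=[p_e]_{e\in\M_i}$ of nonnegative integers, and $p_e$ is
the number of vehicles allowed to make movement $e$ in one slot.

Green can be withheld, so lowering entries of a phase gives another phase. Every
movement is allowed by some phase. Let $\xi$ be the largest entry of any phase,
and take $A\ge\xi$. If $\xi=1$, we say that the network has \emph{unit
saturation flows}.

The type of a vehicle is its \emph{route}, a sequence of distinct links joined
by at least one and at most $H$ movements. The first link of a route is its
\emph{origin}, and no other route uses that link. A car park from which vehicles
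can be called in any order is thus modeled by several origins that feed the same
link. A vehicle leaves the network on making its last movement.

Each link is one FIFO queue with unlimited storage. In every slot each junction
activates one phase $p$. Vehicles then leave link $a$ from its head, each using
one unit of $p_{(a,b)}$, where $b$ is its next link. The discharge stops at the
first vehicle whose movement has no allowance left. A vehicle that enters a link
can leave it from the following slot on. Vehicles that enter the same link in
the same slot from different links join it in a fixed order of those links.

\begin{definition}
A network is \emph{simple} if, in each phase, the movements with positive
entries have distinct incoming links and distinct outgoing links.
\end{definition}

For example, consider the four-phase junction of \cite[Fig.~1]{W12} with
single-lane links. No two of its simultaneously green movements merge. If each
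lane releases at most one vehicle per slot, the sets of movements that can
actually occur together form a simple junction with unit saturation flows.

Let $y_e(\lambda)$ be the sum of $\lambda_r$ over the routes that contain
movement $e$, and define
\begin{equation}
\Lambda^*=\big\{\lambda\ge0:\ [y_e(\lambda)]_{e\in\M_i}\in\conv(\Ph_i)
\text{ for all }i\big\}.
\end{equation}
This is the familiar capacity region of a network with separate queues
\cite{TE92,V13}. It is a rational polytope. Both $\conv(\Ph_i)$ and $\Lambda^*$
are closed under lowering coordinates toward zero. Serving one vehicle at a time
shows that
\begin{equation}
\label{eq:ones}
\mathbf 1/(RH)\in\Lambda^*.
\end{equation}

\textbf{Shared-Lane Signal Control Problem:} Determine $\Lambda$, stabilize the
demands inside it without knowing $\lambda$, and find how large the backlog must
be near its boundary.

Some separation at the origins is necessary if $\Lambda$ is to equal
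$\Lambda^*$. Suppose instead that two entry lanes each carry an independent,
equally likely mix of through and turning vehicles. Let one phase serve both
through movements and another both turns, at unit rate. A throughput near one
per lane would require two independent random binary words to have a common
subsequence of nearly full length. The relative length of such a subsequence is
asymptotically bounded away from one \cite{CS75}.

\section{Word-Based Traffic Signal Controller}
\label{sec:contr}
All junctions share a $\delta$-symmetric word $w$ in which each of the $m$
colors occurs $n$ times. They work in \emph{rounds} $1,2,\dots$, which need not
start simultaneously.

In each round the origins group some of their waiting vehicles into
\emph{bundles}. A bundle has a route and a \emph{size} $s\le\bar s$, where
$\bar s$ is a parameter. It consists of at most $n$ \emph{platoons}, each of at
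most $s$ consecutive vehicles. The platoons of one bundle need not be adjacent.
A bundle created in round $k$ makes its $h$th movement in round $k+h-1$. We say
that the bundle and its platoons are then \emph{due} at the corresponding
junction. A junction starts round $k$ only after it and its upstream neighbors
have finished round $k-1$. The due vehicles are then at the front of its
incoming links.

A \emph{staging} assigns a color to each bundle due at a junction, and a phase
$p^c$ and an integer duration $\theta_c\ge0$ to each color $c$, so that
\begin{itemize}
\item bundles of the same color have distinct incoming links and distinct
outgoing links, and
\item $\theta_c\,p^c_e\ge s$ whenever a bundle of color $c$ and size $s$ is due
to make movement $e$.
\end{itemize}
Its \emph{cost} is $\sum_c\theta_c$. A staging exists if at most $m$ bundles are
due, since each can be given its own color.

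Every platoon is marked \emph{orderly} or \emph{stray}. It starts as orderly,
and once stray it remains so. Algorithm~\ref{alg} describes a round. In moving
platoons, the junction lowers the phase as needed so that no other vehicle
moves. The vehicles on an origin all have the same route, so they can be
allotted to platoons in whatever order line~3 requires.

\begin{algorithm}[t]
\KwIn{the due platoons on the incoming links, with their bundles and marks}
Choose a staging of minimum cost\;
\ForEach{bundle due from an origin}{
Give its platoons distinct positions of $w$ that carry its color\;}
\ForEach{incoming link that is not an origin}{
Read the colors of its due orderly platoons from head to tail\;
Find a longest common subsequence with $w$\;
Give the matched platoons their positions in $w$ and mark the others stray\;}
\For{$j=1,\dots,mn$}{
While a due stray platoon heads a link, move it alone\;
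With $c$ the $j$th letter of $w$, move all platoons of position $j$ together,
using $p^c$ for $\theta_c$ slots\;}
Move the remaining due stray platoons one by one\;
\caption{One round at junction $\J_i$.}
\label{alg}
\end{algorithm}

The junction at the far end of each outgoing link is told the length, bundle
(with route and size) and mark of each platoon sent to it, and when the round
has ended. Adjacent junctions do not have to agree on their stagings. The
following basic property explains why.

\begin{lemma}
\label{lem:round}
Suppose that stagings exist at all junctions in all rounds. Then
Algorithm~\ref{alg} moves all due vehicles, and a round whose staging has cost
$\Theta$ takes at most $n(\Theta+\Delta)$ slots, where
$\Delta=\delta mNH\bar s$.
\end{lemma}
\begin{proof}
On each incoming link, the positions of the orderly platoons increase strictly
from head to tail. After line~9, every platoon of position $j$ therefore heads
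its link. These platoons belong to different bundles of the same color. By the
definition of a staging, they can cross in $\theta_c$ slots, and each enters its
next link unbroken. Thus all due vehicles are moved.

Fix a link that is not an origin. The orderly platoons that enter it in one
round have strictly increasing positions. Their upstream colors therefore spell
a subsequence of $w$. The bundles that continue along this link have distinct
colors upstream, and they receive distinct colors downstream in the next round.
The change of colors thus extends to a permutation $\sigma$, and the word read
in line~5 is a subsequence of $\sigma w$. Since $d(\sigma w,w)\le\delta$,
deleting at most $\delta mn$ of its letters leaves a subsequence of $w$.

So each link creates at most $\delta mn$ stray platoons per round. A platoon
takes part in at most $H$ rounds, so at most $NH\delta mn$ stray platoons are
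due in any round. Each takes at most $\bar s$ slots. Line~10 takes $n\Theta$
slots in total.
\end{proof}

\section{Controller Performance Evaluation}
\label{sec:eval}
We first choose bundle sizes that admit cheap stagings. Platoons that cross
together should have sizes proportional to their saturation flows, and these
proportions vary between junctions. We therefore spread the traffic evenly over
a set of sizes that is almost invariant under multiplication, that is, a
F{\o}lner set.

For an integer $J>\log_2\xi$, let $S$ be the set of products $\prod_qq^{j_q}$
over the primes $q\le\xi$, with $0\le j_q<J$. Let $\bar s=\max S$, which is a
multiple of every element of $S$. Put
\begin{gather*}
S'=\{s\in S:\ s/k\in S\text{ for }k=1,\dots,\xi\},\\
\gamma=|S|/|S'|,\qquad U=\bar s\,|S'|.
\end{gather*}
Then $\gamma\to1$ as $J\to\infty$. A \emph{unit} of route $r$ consists of
$\bar s/s$ bundles of size $s$ for each $s\in S'$. It has at most $U$ bundles
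and room for $nU$ vehicles. If $\xi=1$, then $S=S'=\{1\}$ and
$\gamma=U=\bar s=1$.

A \emph{labeled phase} $\pi$ is a phase $p^\pi$ together with a choice, for each
movement $e$ with $p^\pi_e>0$, of a route $r^\pi_e$ that contains $e$. Let $K$
bound the number of labeled phases at a junction. Given $v\in\Lambda^*$, write
$[y_e(v)]_{e\in\M_i}$ as a mixture of phases, and label each active movement $e$
independently with route $r$ with probability $v_r/y_e(v)$. At each junction
this gives weights $x_\pi\ge0$ with
\begin{equation}
\label{eq:labels}
\sum_\pi x_\pi=1,\qquad\sum_{\pi:\,r^\pi_e=r}x_\pi\,p^\pi_e=v_r
\end{equation}
for every $e\in\M_i$ and every route $r$ that contains $e$. If $v$ is rational,
the weights can be taken rational.

\begin{lemma}
\label{lem:cost}
Let the network be simple, $v\in\Lambda^*$ and $z>0$. Suppose that each origin
$r$ creates at most $zv_r$ units in each of the rounds $k-H+1,\dots,k$, and that
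at most $m$ bundles are due in round $k$. Then in round $k$ each junction has a
staging of cost at most $\gamma U(z+K)$. If all $zx_\pi$ are integers, the term
$K$ can be dropped.
\end{lemma}
\begin{proof}
For each $\pi$ and each $\theta\in S$, open $\lceil zx_\pi\rceil\bar s/\theta$
colors with phase $p^\pi$ and duration $\theta$. On each active movement $e$,
such a color offers one place, for a bundle of route $r^\pi_e$ and size
$\theta p^\pi_e$. Since the network is simple, these places have distinct
incoming links and distinct outgoing links.

Fix a route $r$, a movement $e$ of $r$ at this junction, and $s\in S'$. Whenever
$p_e^\pi>0$ we have $s/p^\pi_e\in S$. By (\ref{eq:labels}), the number of places
for $(r,e,s)$ is at least
\[
\sum_{\pi:\,r^\pi_e=r}zx_\pi\,\bar s\,p^\pi_e/s=zv_r\,\bar s/s.
\]
The due bundles of this kind were all created in one round, so they all fit.
Discard the unused colors, which leaves at most $m$. The cost is at most
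$\bar s|S|\sum_\pi\lceil zx_\pi\rceil$, and $\bar s|S|=\gamma U$.
\end{proof}

The \emph{distributed controller} has one more integer parameter, $Z$. It
divides time into frames of $F=nUZ$ slots. If $X$ vehicles arrive at an origin
during frame $k$, they form $\lceil X/(nU)\rceil$ units in round $k$. A junction
starts round $k$ as soon as frame $k$ has ended and it and its upstream
neighbors have finished round $k-1$.

\begin{theorem}
\label{thm:dist}
For every simple network and $0<\epsilon<1$ there are parameters, depending only
on $\epsilon,N,R,H,K,\xi$ and $A$, for which the distributed controller
stabilizes every $\lambda\in(1-\epsilon)\Lambda^*$.
\end{theorem}
\begin{proof}
Choose $J$ so that $\gamma\le1+\epsilon/4$, and then $Z$ so that
$\gamma(2RH+K)+1\le\epsilon Z/4$. An origin creates at most $AZ$ units per
round, so $m=ARHZU$ colors always suffice. By Lemma~\ref{lem:word}, choose $w$
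with $\Delta\le1$. Repeating $w$ makes $n$ as large as we wish.

Call a frame \emph{typical} if each origin $r$ receives at most
$(\lambda_r+1/Z)F$ vehicles in it. The origin then creates at most
$Z\lambda_r+2$ units. By (\ref{eq:ones}) and convexity,
\[
Z\lambda+2\cdot\mathbf1\in\big((1-\epsilon)Z+2RH\big)\Lambda^*.
\]
Suppose that frames $k-H+1,\dots,k$ are typical, counting frames before the
first as empty. By Lemmas~\ref{lem:round} and~\ref{lem:cost}, round $k$ then
takes at most
\[
n\Big(\gamma U\big((1-\epsilon)Z+2RH+K\big)+1\Big)\le(1-\epsilon/2)F
\]
slots at each junction. In any case, the same lemmas with $z=ARHZ$ and
$v=\mathbf1/(RH)$ give the bound $3ARHF$. Let $Y_k$ be the first bound when it
applies and the second otherwise.

By Hoeffding's inequality, the probability that a frame is not typical tends to
zero as $n\to\infty$, uniformly in $\lambda$. Fix $n$ so that
$\E Y_k\le(1-\epsilon/4)F$ for all $k$.

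Let $t_k$ be the time at which all junctions have finished round $k$, with
$t_0=0$. Then $t_k\le\max(t_{k-1},kF)+Y_k$, and so
\[
t_k-kF\le F+\max_{1\le j\le k}\sum_{l=j}^k(Y_l-F).
\]
The $Y_l$ are bounded, and those whose indices lie in one residue class modulo
$H$ are independent. Apply Hoeffding's inequality to each class. The probability
that the sum starting at $j$ exceeds $x\ge0$ is then at most
$C\exp(-c(x+k-j))$, for positive constants $C,c$. Summing over $j$ gives
$\sup_k\E(t_k-kF)<\infty$.

At most $RAF$ vehicles arrive in frame $k$, and all of them have left by time
$t_{k+H-1}$. Their expected total time in the network is thus bounded uniformly
in $k$, so $\bar Q<\infty$.
\end{proof}

\begin{corollary}
\label{cor:cap}
Every simple network has $\Lambda=\Lambda^*$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:dist} gives $\Lambda^*\subseteq\Lambda$. Under any controller,
the vector of movements made at $\J_i$ in $T$ slots, divided by $T$, lies in
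$\conv(\Ph_i)$. Proposition~\ref{prop:rate} gives the other inclusion.
\end{proof}

The parameters above are set for one value of $\epsilon$. If the origins are
coordinated, the word can instead be lengthened as the backlog grows.

\begin{theorem}
\label{thm:batch}
Every simple network has a centralized controller that observes only the origin
queues, knows neither $\lambda$ nor $\epsilon$, and stabilizes every
$\lambda\in(1-\epsilon)\Lambda^*$ for every $0<\epsilon<1$. If the network has
unit saturation flows, then
\[
\bar Q\le\exp\big(C\log^2(2/\epsilon)\big),
\]
where $C$ depends only on the network and $A$.
\end{theorem}
\begin{proof}
Let $\V$ consist of the vertices of $\Lambda^*$ and all vectors obtained from
them by setting some coordinates to zero. Choose an integer $Z$ such that all
$Zv_r$ and all $Zx_\pi$ in (\ref{eq:labels}) are integers for every $v\in\V$.

\emph{Batches.} For each level $\ell\ge1$, choose $J$ with
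$\gamma\le1+2^{-\ell}$ and put $m=RHZU$. Take $w$ from Lemma~\ref{lem:word},
with $\delta$ chosen so that $\Delta=2^{-\ell}$. In the batch $(\ell,v)$, each
origin $r$ creates $Zv_r$ full units in each of $2^\ell$ rounds, and $H$ further
rounds deliver what remains. The batch delivers $B_\ell v_r$ vehicles of route
$r$, where $B_\ell=2^\ell nUZ$.

By Lemmas~\ref{lem:round} and~\ref{lem:cost}, a round takes at most
$nUZ(1+2^{1-\ell})$ slots. After padding with idle slots, the batch therefore
lasts exactly
\[
\tau_\ell=\big\lfloor(1+4H2^{-\ell})B_\ell\big\rfloor
\]
slots. If only the origins are occupied at its start, the batch is a fixed
sequence of phases, and only the origins are occupied at its end. Put
$b_\ell=\max_{j\le\ell}\tau_j$.

\emph{Controller.} At a decision time, let $X$ be the vector of origin queues
and $|X|=\max_rX_r$. Take the largest $\ell$ with $b_\ell^2\le|X|$. If there is
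none, idle for one slot. Otherwise run the batch $(\ell,v)$, where $v$ maximizes
$X\cdot v$ among the $v\in\V$ with $B_\ell v\le X$. In either case the step
lasts $\tau\le\max(1,\sqrt{|X|})$ slots.

\emph{Drift.} Let $h(X)=\max_{u\in\Lambda^*}X\cdot u$, so that
$h(X)\ge|X|/(RH)$ by (\ref{eq:ones}). In a maximizing vertex, set to zero the
coordinates with $X_r<AB_\ell$. The result is an admissible choice, so
$X\cdot v\ge h(X)-RA^2B_\ell$. Let $\Phi(X)$ be the conditional expected change
of $\sum_rX_r^2$ over the step. When a batch is run,
\begin{align*}
\Phi(X)&\le2\tau X\cdot\lambda-2B_\ell X\cdot v+RA^2\tau^2\\
&\le2\tau\,(4H2^{-\ell}-\epsilon)\,h(X)+3RA^2\tau^2.
\end{align*}
Put $\ell_\epsilon=\lceil\log_2(8H/\epsilon)\rceil$ and
\[
X_\epsilon=\max\big(b_{\ell_\epsilon},\,6R^2HA^2/\epsilon\big)^2.
\]
If $|X|\ge X_\epsilon$, then $\ell\ge\ell_\epsilon$ and
$\Phi(X)\le-\tau\epsilon|X|/(2RH)$. Otherwise $\Phi(X)\le3RA^2\tau X_\epsilon$.
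In all cases,
\[
\Phi(X)\le\tau\big(4RA^2X_\epsilon-\epsilon|X|/(2RH)\big).
\]

Sum this over the steps that start before slot $T$ and take expectations. These
steps last $T+O(\sqrt T)$ slots in total, since $|X|\le AT$. During a step,
$Q(t)\le R|X|+RA\tau=O(|X|+1)$. Hence $\bar Q=O(X_\epsilon/\epsilon)$.

If $\xi=1$, then $m=RHZ$ does not depend on $\ell$, and $\delta$ is a constant
multiple of $2^{-\ell}$. Lemma~\ref{lem:word} gives $b_\ell\le\exp(O(\ell^2))$,
and the stated bound follows.
\end{proof}

\section{Limits of Performance}
\label{sec:limits}
We first show that the bound in Theorem~\ref{thm:batch} cannot be improved in
general. Let $\sigma_1,\dots,\sigma_\nu$ be permutations of $\{1,\dots,m\}$, let
$G$ be the group they generate, and let $\sigma_0$ be the identity. Join two
junctions by links $a_0,\dots,a_\nu$ from $\J_1$ to $\J_2$. For each $i$ and
each $c\in\{1,\dots,m\}$ there is a route
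\[
o_{i,c}\ \to\ a_i\ \to\ o'_{i,\sigma_i(c)}.
\]
Phase $c$ of $\J_1$ allows one vehicle on each movement $(o_{i,c},a_i)$, and
phase $c$ of $\J_2$ allows one vehicle on each movement $(a_i,o'_{i,c})$. All
other phases are obtained by lowering these.

This network is simple and has unit saturation flows, and $\mathbf1/m$ lies on
the boundary of $\Lambda^*$. A transposition and a $5$-cycle generate the
symmetric group on five letters. So $G$ can be nonsolvable with three links
between the junctions and five maximal phases at each.

\begin{theorem}
\label{thm:lower}
In this network, let every route have arrival rate $(1-\epsilon)/m$. There are
positive constants $C,c_0,\epsilon_0$, depending only on the network and $A$,
such that the following hold for $0<\epsilon<\epsilon_0$.
\begin{enumerate}
\item[(a)] If $G$ is solvable, some controller has $\bar Q\le\epsilon^{-C}$.
\item[(b)] If $G$ is not solvable, then under every stabilizing controller the
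mean backlog on $a_0,\dots,a_\nu$ alone is at least
$\exp(c_0\log^2(1/\epsilon))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Repeat the proof of Theorem~\ref{thm:batch} with the cube $[0,1/m]^R$ in
place of $\Lambda^*$, with $Z=m$, and with $m$ colors. Each origin creates at
most one bundle per round. Color each bundle by the phase that contains its
movement. This staging costs at most $m$, and the change of colors on $a_i$ is
$\sigma_i$. The proof of Lemma~\ref{lem:round} thus needs only a
$(G,\delta)$-symmetric word. By Lemma~\ref{lem:word}, $b_\ell\le2^{O(\ell)}$, so
$X_\epsilon$ is polynomial in $1/\epsilon$.

(b) Let $D$ be the mean backlog on $a_0,\dots,a_\nu$. By
Proposition~\ref{prop:rate} and Markov's inequality, there are a horizon $T$ and
a sample path with two properties. Every route completes at least
$(1-2\epsilon)T/m$ trips in the slots $I=\{0,\dots,T-1\}$, and the total time
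spent on these links during $I$ is at most $3DT$.

Let $u(t)$ and $u'(t)$ be the indices of the phases used in slot $t$ at $\J_1$
and $\J_2$, chosen arbitrarily for an all-red slot. For $\epsilon\le1/4$, each
color occurs at least $T/(2m)$ times in $u$. For each vehicle that crosses $a_i$
during $I$, let $f_i$ map its entry slot to its exit slot. By the FIFO rule,
$f_i$ is a strictly increasing partial map of $I$. It is undefined at no more
than $2\epsilon T$ points, and
\begin{equation}
\label{eq:fi}
u'(f_i(t))=\sigma_i(u(t)).
\end{equation}

\emph{Realizations.} For a strictly increasing partial map $f$ of $I$, write
$\|f\|=\sum_t|f(t)-t|$, with the sum over its domain. Call $f$ an
\emph{$(\alpha,\beta)$-realization} of $\sigma\in G$ if it is undefined at no
more than $\alpha T$ points and $u(f(t))=\sigma(u(t))$ fails at no more than
$\beta T$ points of its domain. Say that it has \emph{reach} $L$, an integer, if
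$|f(t)-t|\le L$ throughout its domain.

The inverse of $f$ realizes $\sigma^{-1}$ with the same parameters. A
composition of realizations realizes the product, and $\alpha$, $\beta$ and
$\|\cdot\|$ are subadditive because the maps are injective.

Put $\eta=\sqrt\epsilon$. To \emph{clip} $f$, let
$L=\lfloor\|f\|/(\eta T)\rfloor$ and replace $f(t)$ by the median of $t-L$,
$f(t)$ and $t+L$. The new value lies between $t$ and $f(t)$, and a median of
strictly increasing functions is strictly increasing. The domain is unchanged,
and at most $\eta T$ values change. Clipping therefore gives an
$(\alpha,\beta+\eta)$-realization of reach $L$.

Let $\kappa=|G|$. By (\ref{eq:fi}), $f_0^{-1}f_i$ is a
$(4\epsilon,0)$-realization of $\sigma_i$, and $\|f_0^{-1}f_i\|\le3DT$. Every
element of $G$ is a product of at most $\kappa$ generators. After clipping, each
element thus has a $(4\kappa\epsilon,\eta)$-realization of reach
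\begin{equation}
\label{eq:L0}
L_0=\lfloor3\kappa D/\eta\rfloor.
\end{equation}

\emph{Commutators.} Let $f$ and $g$ be $(\alpha,\beta)$-realizations of reach
$L$. We claim that
\begin{equation}
\label{eq:comm}
\|fgf^{-1}g^{-1}\|\le20\,\alpha LT.
\end{equation}
This is clear if $L=0$, so let $L\ge1$. The left side equals
$\sum_t|f(g(t))-g(f(t))|$, summed over the $t$ at which both terms are defined.
With $q_f(t)=f(t)-t$,
\begin{align*}
f(g(t))-g(f(t))={}&\big[q_f(g(t))-q_f(t)\big]\\
&-\big[q_g(f(t))-q_g(t)\big].
\end{align*}

Call a point of $I$ a \emph{gap} if it is missing from the domain or the range
of $f$ or $g$. Count it once for each of these four sets that misses it, so that
there are at most $4\alpha T$ gaps. For $s<s'$ in the domain of $f$, the
difference $q_f(s')-q_f(s)$ is the number of range gaps of $f$ between $f(s)$
and $f(s')$, minus the number of its domain gaps between $s$ and $s'$. The same
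holds for $g$. Hence $|f(g(t))-g(f(t))|$ is at most the number of gaps within
distance $2L$ of $t$. Each gap is counted for at most $4L+1\le5L$ values of $t$,
which proves (\ref{eq:comm}).

\emph{Iteration.} Let $G^{(0)}=G$, and let $G^{(j+1)}$ be the commutator
subgroup of $G^{(j)}$. Each element of $G^{(j+1)}$ is a product of at most
$\kappa$ commutators of elements of $G^{(j)}$. Compose the corresponding
realizations, of which there are at most $4\kappa$, apply (\ref{eq:comm}), and
clip. By induction, every element of $G^{(j)}$ has an
$(\alpha_j,\beta_j)$-realization of reach $L_j$, where
\begin{gather*}
\alpha_j=(4\kappa)^{j+1}\epsilon,\qquad\beta_j=(5\kappa)^j\eta,\\
L_{j+1}=\lfloor20\kappa\alpha_jL_j/\eta\rfloor.
\end{gather*}

Let $k$ be the largest integer with $(5\kappa)^{k+2}\le\epsilon^{-1/4}$. Then
$L_{j+1}\le\epsilon^{1/4}L_j$ for $j<k$. For small $\epsilon$ we also have
$k\ge1$ and $\alpha_k+\beta_k\le2\epsilon^{1/4}<1/(2m)$.

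Since $G$ is not solvable, $G^{(k)}$ contains a permutation $\sigma$ that moves
some color. If $L_k=0$, its realization is the identity on its domain, so
$\sigma(u(t))\ne u(t)$ for fewer than $T/(2m)$ slots. But the moved color occurs
in at least $T/(2m)$ slots. Therefore $L_k\ge1$, and (\ref{eq:L0}) gives
\[
D\ge\frac{\epsilon^{1/2-k/4}}{3\kappa},\qquad
k\ge\frac{\log(1/\epsilon)}{4\log(5\kappa)}-3.
\]
This proves (b).
\end{proof}

In particular, suppose that $G$ is not solvable and the links $a_i$ may hold at
most $V\ge2$ vehicles each. Then the fraction of capacity lost is at least
$\exp(-O(\sqrt{\log V}))$, which decays more slowly than every power of $V$.

Next, we show that no computable polytope can replace $\Lambda^*$ once the
network is not simple. Define the \emph{maximum throughput} as
$\max_{\lambda\in\Lambda}\sum_r\lambda_r$. We use Berger's theorem \cite{Be66}:
given finitely many unit square tiles with labeled edges, it is undecidable
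whether translates of them can tile the plane with equal labels on touching
edges.

\begin{theorem}
\label{thm:undec}
It is undecidable whether a given network has maximum throughput $2$. This
remains so for networks with unit saturation flows in which each phase serves at
most two movements out of, and at most two movements into, each link.
\end{theorem}
\begin{proof}
Given a tile set, take one junction and a link $a$ that leaves it and returns to
it. There is a route $o_x\to a\to o'_x$ for each
$x=(\uparrow,c,\phi)$ and each $x=(\rightarrow,c,\phi)$, where $c$ is a label
that occurs on an edge of the corresponding kind and $\phi\in\{0,1\}$ is a
\emph{parity}. For each parity $\phi$ and each tile, with north, east, south and
west labels $c_N,c_E,c_S,c_W$, there is a phase that
\begin{itemize}
\item admits to $a$ one vehicle of route $(\uparrow,c_N,\phi)$ and one of route
$(\rightarrow,c_E,1-\phi)$, and
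\item discharges from $a$ one vehicle of route $(\uparrow,c_S,\phi)$ and one of
route $(\rightarrow,c_W,\phi)$.
\end{itemize}
The other phases are those obtained by lowering these and those that allow a
single vehicle. Within a slot, the $\uparrow$ vehicle joins $a$ first. The
maximum throughput is at most $2$. We show that it equals $2$ exactly when the
plane can be tiled.

Suppose that it can, and take a tiled $L\times L$ square. Spend one slot on each
cell $(i,j)$, in order of increasing $i+j$ and then increasing $i$. Use the
phase of its tile with $\phi=i\bmod2$, omitting the vehicles that correspond to
edges on the boundary of the square. Cell $(i,j)$ admits a vehicle for $(i,j+1)$
and then one for $(i+1,j)$. Vehicles therefore join $a$ in the order of the
slots that discharge them, and $2L(L-1)$ trips are completed in $L^2$ slots.

Repeat this schedule, omitting any vehicle that its origin cannot supply. Each
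origin then has a periodic server, so any fixed fraction less than one of the
scheduled rates is stable. Letting $L\to\infty$ gives maximum throughput $2$.

Conversely, suppose that the maximum throughput is $2$, and let $\eta>0$. By
Proposition~\ref{prop:rate}, there are arbitrarily large $T$ and sample paths
that complete at least $(2-\eta)T$ trips in $T$ slots. Call one of these slots
\emph{full} if it admits two vehicles, discharges two, and both admitted
vehicles leave within the horizon. At most $3\eta T$ slots are not full.

A full slot $t$ determines a tile. Let $f(t)$ and $g(t)$ be the slots that
discharge the $\uparrow$ and $\rightarrow$ vehicles admitted at $t$. Both maps
are injective. Call $t$ \emph{regular} if $t$, $t+1$, $f(t)$ and $f(t)+1$ are
full. At most $12\eta T+2$ slots are not regular.

Let $t$ be regular. Its two admitted vehicles are adjacent and have different
parities, so they cannot leave in the same slot. The second one therefore heads
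$a$ after slot $f(t)$. The full slot $f(t)+1$ discharges it together with the
next vehicle, which is the $\uparrow$ vehicle admitted at $t+1$. Hence
\[
g(t)=f(t)+1=f(t+1).
\]
If $f(t)$ is also regular, it follows that $g(f(t))=f(f(t)+1)=f(g(t))$.

Fix $L$. By injectivity, for all but $2^{2L+1}(12\eta T+2)$ slots $t$, every
composition of at most $2L$ of the maps $f,g$ sends $t$ to a regular slot. Such
a $t$ exists when $\eta$ is small and $T$ is large. Place the tile of slot
$g^if^j(t)$ at $(i,j)$, for $0\le i,j<L$. Since $f$ and $g$ commute on these
slots, any two touching edges correspond to the same vehicle and so have the
same label. Every finite square can thus be tiled, and by compactness so can the
plane.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}
In a simple network with unlimited storage and routes separated at their
origins, signals can order the vehicles so that shared lanes lose no capacity.
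The cost appears in the backlog. With unit saturation flows, its optimal
worst-case order is $\exp(\Theta(\log^2(1/\epsilon)))$. For networks that are
not simple, the exact maximum throughput is undecidable.

These results describe what is possible, and the controllers are not meant for
deployment as they stand. The constant in Lemma~\ref{lem:word} grows with $m!$,
and the distributed controller needs $\epsilon$ in advance. We have proved the
optimal backlog order only for the centralized controller and only for unit
saturation flows.

The nonsolvable example has five movements per lane, and we do not know whether
ordinary four-way junctions can force a superpolynomial backlog.
Theorem~\ref{thm:undec} concerns exact values and leaves open whether the
maximum throughput can be approximated. It also remains to characterize the
capacity region when different routes arrive already mixed in one lane.

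\begin{thebibliography}{99}
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of
constrained queueing systems and scheduling policies for maximum throughput in
multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.

\bibitem{W12} T. Wongpiromsarn, T. Uthaicharoenpong, Y. Wang, E. Frazzoli, and
D. Wang, ``Distributed traffic signal control for maximum network throughput,''
in \emph{Proc. IEEE ITSC}, 2012, arXiv:1205.5938.

\bibitem{V13} P. Varaiya, ``Max pressure control of a network of signalized
intersections,'' \emph{Transp. Res. C}, vol.~36, 2013.

\bibitem{G14} J. Gregoire, E. Frazzoli, A. de La Fortelle, and
T. Wongpiromsarn, ``Back-pressure traffic signal control with unknown routing
rates,'' arXiv:1401.3357, 2014.

\bibitem{A26} A. Al Asif, C. Tan, V. V. Gayah, and H. Liu, ``A review of
max-pressure traffic signal control algorithms: State of the art and research
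opportunities,'' arXiv:2611.04029, 2026.

\bibitem{K87} M. Karol, M. Hluchyj, and S. Morgan, ``Input versus output
queueing on a space-division packet switch,'' \emph{IEEE Trans. Commun.},
vol.~35, 1987.

\bibitem{M99} N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand,
``Achieving 100\% throughput in an input-queued switch,'' \emph{IEEE Trans.
Commun.}, vol.~47, 1999.

\bibitem{AZ03} M. Andrews and L. Zhang, ``Achieving stability in networks of
input-queued switches,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.

\bibitem{BDW17} M. Bramson, B. D'Auria, and N. Walton, ``Proportional switching
in first-in, first-out networks,'' \emph{Oper. Res.}, vol.~65, 2017.

\bibitem{X11} Y. Xuan, C. F. Daganzo, and M. J. Cassidy, ``Increasing the
capacity of signalized intersections with separate left turn phases,''
\emph{Transp. Res. B}, vol.~45, 2011.

\bibitem{GK09} D. Gamarnik and D. Katz, ``On deciding stability of multiclass
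queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl.
Probab.}, vol.~19, 2009.

\bibitem{F76} J. Feldman, ``New $K$-automorphisms and a problem of Kakutani,''
\emph{Israel J. Math.}, vol.~24, 1976.

\bibitem{ORW82} D. Ornstein, D. Rudolph, and B. Weiss, \emph{Equivalence of
Measure Preserving Transformations}, Mem. Amer. Math. Soc., no.~262, 1982.

\bibitem{B20} J. Blikstad, ``On the longest common subsequence of Thue--Morse
words,'' \emph{Inform. Process. Lett.}, vol.~164, 2020.

\bibitem{BP24} A. Best and Y. Peres, ``Edit distance in substitution systems,''
preprint, 2024.

\bibitem{Go90} S. J. Golestani, ``A stop-and-go queueing framework for
congestion management,'' in \emph{Proc. ACM SIGCOMM}, 1990.

\bibitem{Aw85} B. Awerbuch, ``Complexity of network synchronization,''
\emph{J. ACM}, vol.~32, 1985.

\bibitem{C16} G. Celik, S. Borst, P. Whiting, and E. Modiano, ``Dynamic
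scheduling with reconfiguration delays,'' \emph{Queueing Syst.}, vol.~83, 2016.

\bibitem{Gh93} \'E. Ghys, ``Sur les groupes engendr\'es par des
diff\'eomorphismes proches de l'identit\'e,'' \emph{Bol. Soc. Brasil. Mat.},
vol.~24, 1993.

\bibitem{CS75} V. Chv\'atal and D. Sankoff, ``Longest common subsequences of two
random sequences,'' \emph{J. Appl. Probab.}, vol.~12, 1975.

\bibitem{Be66} R. Berger, \emph{The Undecidability of the Domino Problem}, Mem.
Amer. Math. Soc., no.~66, 1966.
\end{thebibliography}
\end{document}
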